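# NEAR-MONOTONICITY AND OPTIMAL MULTI-WAY SEARCH TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gotlieb's algorithm builds an optimal search tree on $N$ keys with page capacity $m$ in time $O(N^3\log m)$. His monotonicity theorem saves a factor $N$, but only if all missing-key weights vanish. We extend that theorem to arbitrary nonnegative weights: the quadrangle inequality for tree costs fails by at most the largest missing-key weight $Q$, and this bound is attained. For integer weights and any $m\ge2$, we obtain an optimal tree in time $\tilde O((Q+1)N^{\omega})$, however large the key weights are. Here $\omega$ is any constant above the exponent of matrix multiplication. For fixed $m$ and integer weights of total $W$, the time is also $\tilde O((Q+1)NW^{(\omega-1)/2})$, which is $O(N^{1.69})$ for bounded weights. For arbitrary real weights and any $m\ge 2$, a tree within $\varepsilon$ page accesses of the optimum can be found in time $\tilde O(N/\varepsilon^2)$.

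**Key words.** multi-way search trees, dynamic programming, quadrangle inequality, min-plus product

## 1. Introduction.

We study static search trees whose nodes are pages of at most $m$ keys. Given $N$ key weights $p_i$ and $N+1$ missing-key weights $q_j$, of total $W$, the aim is to minimize the average number of pages read by a search. Gotlieb [1] solved this problem in time $O(N^3\log m)$. His main theorem says that optimal roots move monotonically with the key set when every $q_j$ is zero, in which case the time drops to $O(N^2\log m)$. He also showed that positive $q$'s can destroy monotonicity.

We show that the damage is bounded by $Q=\max_j q_j$, independently of the key weights, the page capacity and the height of the tree (Theorem 4, proved in § 6). We also show that min-plus products can be computed quickly under an error of this kind (Theorem 5, proved in § 7). Section 2 sets up the problem. Sections 3 and 4 give exact algorithms with the following running times.

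| Weights | Page capacity | Time |
|---|---|---|
| integers | any | $\tilde O((Q+1)N^\omega)$ |
| integers | any | $\tilde O(NW)$ |
| integers | fixed | $\tilde O((Q+1)NW^{(\omega-1)/2})$ |
| integers | fixed | $\tilde O(NW^{(\omega+1)/4})$, expected |
| reals, each $0$ or at least $1$ | fixed | $\tilde O(NW)$ |

Here $\tilde O$ hides polylogarithmic factors, and $\omega$ is any constant larger than the exponent of matrix multiplication. One may take $\omega=2.372$ [2], and a recent preprint [3] allows any $\omega>9/4$. Section 5 gives a near-linear approximation scheme for unrestricted weights.

Monotonicity for binary trees is due to Knuth [4], and its formulation by quadrangle inequalities to Yao [5]. Multi-way trees were also treated by Itai [6] and by Vaishnavi, Kriegel and Wood [7]. We know of no published improvement on the cubic bound when the $q$'s are present (see the survey [8, § 7.6] for code trees). Two improvements do follow from general tools, because Valiant's method [9] reduces such recurrences to min-plus products, as in [10]. For polynomially bounded integer weights, the new subcubic products [11], [12] give an exponent of about $2.9964$. When all weights are bounded integers, monotone products [13] give $(3+\omega)/2$. Our first bound beats the former for $Q\le N^{0.62}$. It beats the latter even if only the $q$'s are bounded. For fixed $m$ and bounded integer weights, our third bound lowers the exponent to $(1+\omega)/2$, which is below even Gotlieb's exponent for $Q=0$.

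Theorem 5 is a matrix analogue of the near-convex convolution algorithm of Bringmann and Cassis [14], and shares their idea of covering the relevant entries by boxes on which the input is almost linear. Other relaxations of matrix structure are studied by Vassilevska Williams and Xu [15], who assume blocks of approximately low rank, and by Chen [16], who bounds the number of Monge violations rather than their size. The separation of light subtrees from a heavy top part in § 4 goes back to Larmore [17] and Karpinski, Larmore and Rytter [18], who gave subquadratic algorithms for restricted or approximate binary trees. Fast constructions of nearly optimal multi-way trees were given by Becker [19] and by Bose and Douïeb [20]. To our knowledge, their error cannot be made arbitrarily small.

## 2. The problem.

We assume $2\le m\le N$ and put $t=m+1$. Arithmetic on weights has unit cost, and logarithms are binary. The keys are numbered $1,\dots,N$. *Gap* $j$, for $0\le j\le N$, is the missing-key range of weight $q_j$.

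A tree is either a single gap, or a page of $r$ keys, $1\le r\le m$, with $r+1$ subtrees in search order. The *depth* of a page or gap is the number of pages above it. A key in a page of depth $d$ has *level* $d+1$. The cost of a tree is
$$\sum_i p_i\cdot\operatorname{level}(\text{key } i)+\sum_j q_j\cdot\operatorname{depth}(\text{gap } j).$$
For $0\le i<j\le N+1$, the *segment* $(i,j)$ consists of keys $i+1,\dots,j-1$ and gaps $i,\dots,j-1$. Its weight is $w(i,j)$.

We represent trees in the unit interval, as is customary for alphabetic codes [21]. A *cell of depth $d$* is an interval $[at^{-d},(a+1)t^{-d}]\subseteq[0,1]$ with $a$ an integer. Its *subcells* are the $t$ cells of depth $d+1$ inside it. A *point* is an endpoint of a cell. For points $x<y$, let $\operatorname{lev}(x)$ be the least $d\ge0$ for which $xt^d$ is an integer, and let $\operatorname{dep}(x,y)$ be the least depth of a cell contained in $[x,y]$.

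DEFINITION 1. A *placement* of $(i,j)$ in $[x,y]$ is a sequence of points $x=x_i<\dots<x_j=y$. Its cost is
$$\sum_{i<h<j}p_h\operatorname{lev}(x_h)+\sum_{i\le h<j}q_h\operatorname{dep}(x_h,x_{h+1}).$$
For $1\le k\le t$, let $c_k(i,j)$ be the infimum of the costs of placements of $(i,j)$ in $[0,k/t]$. We write $c=c_t$.

A placement can be *widened*, by moving its endpoints outward, or *truncated* to a subsegment, without increasing its cost. By rescaling, the least cost of placing $(i,j)$ in a cell of depth $d$ is
$$c(i,j)+d\,w(i,j).\tag{1}$$

Every tree has a *standard placement*. The root receives the cell $[0,1]$. A page with $r$ keys gives its first $r+1$ subcells to its subtrees, and puts its keys at the $r$ points separating them. This placement costs no more than the tree. For a subtree on $(i,j)$, the point $x_i$ is the left endpoint of its cell, and $x_j$ is the right endpoint of that cell or of a cell containing it.

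LEMMA 1. *We have*
$$c_t(i,i+1)=0,\qquad c_k(i,i+1)=q_i\quad(k<t),\tag{2}$$
$$c_1(i,j)=w(i,j)+c_t(i,j),\tag{3}$$
*and, for $j\ge i+2$, $u,v\ge1$ and $k=u+v\le t$,*
$$c_k(i,j)=\min_{i<h<j}\{c_u(i,h)+p_h+c_v(h,j)\}.\tag{4}$$
*Any placement in $[0,1]$ can be converted into a tree of no greater cost. Thus $c(i,j)$ is the cost of an optimal tree on $(i,j)$.*

*Proof.* Equation (2) is immediate, and (3) is a case of (1). The right side of (4) is the least cost of a placement with a key at $z=u/t$, since translation by $z$ preserves the cost of the right part. So it suffices to move a key to $z$ without increasing the cost.

Suppose $x_h<z<x_{h+1}$. If $h=i$, move $x_{h+1}$ to $z$. If $h+1=j$, move $x_h$ to $z$. In these two cases gap $h$ gets depth one, which is the least possible. Otherwise a largest cell in $[x_h,x_{h+1}]$ lies on one side of $z$, and we move the key on the other side to $z$. In every case the moved key gets level one, and the other gap next to it widens. This proves (4).

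To obtain a tree, split the placement in this way until every piece is a single gap or occupies a cell of depth one. The splitting keys form the root page, and the cells are treated recursively. Each split fixes one key and needs one binary search. $\square$

Equations (2)–(4) are essentially the recurrences of [1]. Following Itai [6], we use $u=\lfloor k/2\rfloor$ and $v=\lceil k/2\rceil$. Then only $O(\log m)$ values of $k$ arise from $k=t$.

LEMMA 2. *Suppose $q_{h-1}+p_h+q_h\ge1$ for every key $h$, and let $D=2\lfloor\log W\rfloor+2$. In an optimal tree on any segment, all key levels and gap depths are at most $D$. In particular, $c(i,j)\le D\,w(i,j)$.*

*Proof.* Let an optimal tree on $(i,j)$ have a subtree on $(a,b)$ at depth two. Omit the term $c(i,a)$ below if $a=i$, and the term $c(b,j)$ if $b=j$. Truncating the standard placement gives
$$c(i,j)\ge c(i,a)+c(a,b)+2w(a,b)+c(b,j).$$
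A root page holding those of the keys $a,b$ that belong to $(i,j)$ gives
$$c(i,j)\le w(i,j)+c(i,a)+c(a,b)+c(b,j).$$
Hence $w(a,b)\le w(i,j)/2$. Subtrees of optimal trees are optimal, so the segment of a page at depth $d$ weighs at most $W2^{-\lfloor d/2\rfloor}$. It also weighs at least one, so $d<D$. $\square$

## 3. A matrix multiplication solution.

The *min-plus product* of matrices $A$ and $B$ has entries $\min_h\{A(i,h)+B(h,j)\}$. Let $M(n,U)\ge n^2$ bound the time for such a product of order $n$ with entries in $\{0,\dots,U,\infty\}$, where $M(n,U)/n^2$ is nondecreasing in $n$. It is known that one may take $M(n,U)=\tilde O((U+1)n^\omega)$ [22].

DEFINITION 2. A matrix $B$ is *$\Delta$-Monge* if, for all $h\le h'$ and $j\le j'$,
$$B(h,j)+B(h',j')\le B(h,j')+B(h',j)+\Delta .$$

The algorithm rests on two facts, whose proofs we defer.

1. If $H$ and $J$ are intervals of indices with $H$ entirely before $J$, then $c_k$ restricted to $H\times J$ is $Q$-Monge (Theorem 4, § 6).
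2. An arbitrary integer matrix and a $\Delta$-Monge integer matrix, both of order $n$, can be multiplied in time $O(M(n,10\Delta)\log n)$ (Theorem 5, § 7).

THEOREM 1. *For nonnegative integer weights and any $m\ge2$, all the costs $c(i,j)$ and an optimal tree can be computed in time $O(M(n,10Q)\log^2N\log m)$, where $n$ is the least power of two with $n\ge N+2$. In particular, time $\tilde O((Q+1)N^\omega)$ suffices.*

*Proof.* Append keys and gaps of weight zero so that there are $n$ indices. We evaluate (4) in Valiant's order [9], as presented by Okhotin [23].

For each required $k\ge2$, keep tentative minima $a_k(i,j)$, initially infinite. For intervals $I<H<J$ of equal size, Update$(I,H,J)$ lowers $a_k(i,j)$ to
$$\min_{h\in H}\{c_u(i,h)+p_h+c_v(h,j)\}$$
for all $(i,j)\in I\times J$ and all these $k$. This takes $O(\log m)$ min-plus products, whose right factors are $Q$-Monge.

The next procedure computes all values on $I\times J$, for dyadic intervals $I<J$ of equal size. It assumes that the values for pairs inside $I$ and inside $J$ are known, and that the $a_k$ on $I\times J$ already account for every $h$ between $I$ and $J$.

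```
Complete(I, J):
  if I = {i} and J = {j} then
     if j = i+1 then use (2)
     else set c_k(i,j) := a_k(i,j) for k >= 2, and use (3)
  else halve I into I1 < I2 and J into J1 < J2, and do
     Complete(I2, J1)
     Update(I1, I2, J1); Complete(I1, J1)
     Update(I2, J1, J2); Complete(I2, J2)
     Update(I1, I2, J2); Update(I1, J1, J2); Complete(I1, J2)
```

Each update reads only finished values. The updates on each line supply exactly the indices $h$ needed for the assumption of the call that follows. To fill the whole table, recursively fill the tables of the two halves of the index range, and call Complete on these halves.

There are $O((n/s)^2)$ updates of size $s$, each costing $O(M(s,10Q)\log s\log m)$. Summing over the powers of two $s\le n$ gives the bound. The tree is recovered in time $O(N^2)$ by searching for a minimizer in each of its $N$ uses of (4). $\square$

## 4. A refinement for small total weight.

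When $W$ is small, most of the table can be skipped.

THEOREM 2. *Fix $m\ge2$, and suppose every nonzero weight is at least one. An optimal tree can be constructed*

(a) *for real weights, in time $\tilde O(NW)$, without fast matrix multiplication;*

(b) *for integer weights, in time $\tilde O((Q+1)NW^{(\omega-1)/2})$;*

(c) *for integer weights, in expected time $\tilde O(NW^{(\omega+1)/4})$.*

*If $m$ varies, these bounds are multiplied by a polynomial in $m$.*

*Proof outline.* We tabulate only segments of weight about $\sqrt W$ or less, and assemble a placement from them, working from left to right. Lemma 3 shows that only about $\sqrt W$ positions need be kept at any stage. All these positions are advanced together by matrix products.

First delete every key $h$ with $q_{h-1}=p_h=q_h=0$, merging its two gaps. Such a key can be reinserted in a placement at no cost. If no key remains, we are done. Otherwise Lemma 2 applies, and a segment of weight $w$ has at most $2w$ keys.

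Put $p_0=0$, $\sigma(0)=0$ and $\sigma(i)=w(0,i)$, so that $w(i,j)=\sigma(j)-\sigma(i)-p_i$. Let
$$\beta=\lceil\sqrt W\rceil,\qquad L=(2D+1)\beta,\qquad g=2D+2 .$$
A *block* is a maximal nonempty set of indices with the same value of $\lfloor\sigma(i)/\beta\rfloor$. Blocks are numbered from left to right, and each has at most $2\beta+2$ members.

A segment is *light* if it has no keys or has weight at most $L$. If $(i,j)$ is light, then $\sigma(j)-\sigma(i+1)\le L$, so $j$ lies at most $g$ blocks after $i$. Let $J_b$ be the union of blocks $b,\dots,b+g$. Then
$$|J_b|=\tilde O(\sqrt W),\qquad \sum_b|J_b|=\tilde O(N).$$

The algorithm maintains values $f(i,x)$ for indices $i$ and points $x$. Initially $f(0,0)=0$, and all other values are infinite and not stored. It also *marks* points; the point $0$ counts as marked at all times. While block $b$ is being processed, a cell is *active* if its depth is less than $D$ and it contains, other than as its right endpoint, a point marked during one of the blocks $b-tDg,\dots,b$.

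The blocks are processed in order. For block $b$, we repeat the following round $R=t(2D+1)+1$ times.

*Expansion.* For every subcell $C$ of an active cell, with left endpoint $x$ and depth $d$, and for every $j\in J_b$, compute
$$\min_i\{f(i,x)+p_i\operatorname{lev}(x)+c(i,j)+d\,w(i,j)\},\tag{5}$$
where $i$ ranges over the members of block $b$ for which $i<j$ and $(i,j)$ is light. Then lower $f(j,y)$ to this value, for each $y$ that is the right endpoint of $C$ or of a cell containing $C$.

*Marking.* For $0<x<1$, let $\phi(x)$ be the minimum of $f(i,x)$ over $i$ in block $b$. Group the points with $\phi(x)\le DW$ by the pair $(\operatorname{lev}(x),\lfloor\phi(x)/\beta\rfloor)$. Mark the $2t$ leftmost points of each group, or all of them if there are fewer.

All points that occur have level at most $D$. By (1) and widening, a finite $f(i,x)$ with $i\ge1$ is always at least the cost of some placement of $(0,i)$ in $[0,x]$.

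For the analysis, fix an optimal tree $T$ with standard placement $x_0,\dots,x_{N+1}$. Let $F(i)$ be the cost incurred in $T$ by the keys and gaps of $(0,i)$, with $F(0)=0$. Call a page *heavy* if it is the root or its segment weighs more than $L$.

LEMMA 3. *Let a heavy page have segment $(i,j)$. If $f(i,x_i)\le F(i)$ at a marking step for the block of $i$, then $x_i$ is marked.*

*Proof.* We may assume $i\ge1$, so that $w(i,j)>L$. Let $l=\operatorname{lev}(x_i)$. The depth $d$ of the page is at least $l$, because $x_i$ is an endpoint of its cell. Also $\phi(x_i)\le F(i)\le DW$.

Suppose $x_i$ is not marked. Then its group contains $2t$ points to its left, all multiples of $t^{-l}$. So there are a point $x'$ of level $l$ and an index $i'$ in the block with
$$x'\le x_i-2t^{1-l},\qquad f(i',x')<F(i)+\beta .$$
Let $z$ be the first multiple of $t^{1-l}$ greater than $x'$. Then $x'+t^{-l}\le z$ and $z+t^{1-l}\le x_i$.

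We claim that $(0,i)$ has a placement in $[0,z]$ of cost less than $F(i)+L$. If $i'\ge i$, truncate and widen a placement of $(0,i')$ in $[0,x']$ that costs at most $f(i',x')$. If $i'<i$, extend that placement by putting key $i'$ at $x'$ and the segment $(i',i)$ in the cell $[x',x'+t^{-l}]$, and then widen. By (1) and Lemma 2, the extension costs at most $2D(\sigma(i)-\sigma(i'))<2D\beta$. This proves the claim.

Now put key $i$ at $z$, which lowers its level. Place $(i,j)$ in the cell $[z,z+t^{1-l}]$, widen it to end at $x_j$, and keep $x_j,\dots,x_{N+1}$. This cell has depth $l-1<d$, so by (1) we save at least $w(i,j)>L$. The resulting placement is cheaper than $T$, contrary to Lemma 1. $\square$

LEMMA 4. *At the end, $f(N+1,1)=c(0,N+1)$.*

*Proof.* List the heavy pages of $T$ and their children in preorder, and call these the *events*. An event that is not a heavy page has a light segment, and these segments run consecutively from $0$ to $N+1$. An event on $(i,j)$ belongs to the block of $i$.

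A block has at most $R$ events. Indeed, the segment of a heavy page other than the root cannot have both ends in one block. If such a page has a child belonging to the block, it therefore lies above the gap just before the block or the gap just after it. There are at most $2D$ such pages, and each of them, like the root, has at most $t$ children.

Say that a heavy event on $(i,j)$ is *done* once $x_i$ has been marked during its block. A light event on $(i,j)$ is done once $f(j,x_j)\le F(j)$. It suffices to show that if all events before $E$ are done, then one more round on the block of $E$ makes $E$ done.

Let $E$ have segment $(i,j)$. Then $f(i,x_i)\le F(i)$, since $i$ is zero or ends an earlier light event. If $E$ is heavy, apply Lemma 3.

Otherwise let $H$ be the last heavy page before $E$, and let its segment start at $i'$. The events between $H$ and $E$ are light, and are children of $H$ or of its ancestors. There are at most $tD$ of them, so $i'$ lies at most $tDg$ blocks before $i$. The parent of $E$ is $H$ or an ancestor of $H$. Its cell therefore contains the marked point $x_{i'}$, not as its right endpoint, and is active. Thus the cell of $E$ is expanded, and the term for $i$ in (5) gives $f(j,x_j)\le F(j)$.

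The last event gives $f(N+1,1)\le F(N+1)=c(0,N+1)$. The reverse inequality holds by Lemma 1. $\square$

*Proof of Theorem 2.* A round marks at most $2tD(DW/\beta+1)$ new points. Marks from at most $R(tDg+1)$ rounds are in force, and each activates $D$ cells. So a round expands $P=\tilde O(\sqrt W)$ cells.

Suppose that each min-plus product we need, of order $s=\tilde O(\sqrt W)$, costs $\tilde O(s^2\tau)$. The procedure of § 3 then tabulates $c$ on $J_b$ in time $\tilde O(|J_b|^2\tau)$.

In (5), the quantity $d\,w(i,j)$ splits into a term in $i$ and a term in $j$. Expansion is therefore the product of a matrix having $P$ rows with the table $c$, restricted to light pairs. These pairs lie between two monotone staircases. Partition them into maximal dyadic squares. There are $O(|J_b|/s)$ squares of side $s$, since the square of side $2s$ containing one of them meets the boundary of the region. Each needs $\lceil P/s\rceil$ products of order $s$. A round therefore costs $\tilde O(|J_b|\sqrt W\tau)$, and the whole computation costs $\tilde O(N\sqrt W\tau)$.

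For (a), ordinary multiplication gives $\tau=\sqrt W$. For (b), the two facts of § 3 give $\tau=(Q+1)W^{(\omega-2)/2}$.

For (c), replace every $c_k$ by $\min(c_k,U)$, where $U=DL$. The recurrences remain valid with this cap, and $c$ is unchanged on light pairs. By truncation, every right factor has nondecreasing rows. We use Dürr's extension [24, Theorem 1] of [13]: for fixed $\nu$, an arbitrary integer matrix of order $s$ can be multiplied by one with nondecreasing rows and nonnegative integer entries $O(s^\nu)$ in expected time $\tilde O(s^{(2+\nu+\omega)/2})$.

Take $\tau=W^{(\omega-1)/4}$. For $s\le\tau$, use ordinary multiplication. For $s>\tau$, the exponent $\nu=\log_sU$ is bounded, and the slack in $\omega$ lets us round it up to one of finitely many values. The cost is then $\tilde O(s^{1+\omega/2}U^{1/2})=\tilde O(s^2\tau)$.

Finally, store with each $f(j,y)$ the cell and block that last lowered it. Tracing back through (5) and the tables gives an optimal placement in time $\tilde O(N\sqrt W)$, and Lemma 1 converts it to a tree. All factors depending on $t$ are polynomial. $\square$

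For integer weights, the bound $\tilde O(NW)$ holds for every $m$ by a simpler method, the dominance technique of Nemhauser and Ullmann [25]. For each key $i$ and integer $v\le DW$, keep the leftmost point at which key $i$ can be put when the keys and gaps up to it are charged at most $v$. To advance, try every depth $d\le D$ for the next gap and every level $l\le D$ for the next key. Take the first free cell of depth $d$, put the key at the first multiple of $t^{-l}$ at or after its right endpoint, and charge $dq_i+lp_{i+1}$. Keys must stay below $1$, and the last gap needs only its cell. Each step is monotone in the starting point, so the least feasible total charge is the optimal cost.

## 5. Approximation in the general case.

The expected number of page accesses of a tree is its cost divided by $W$.

THEOREM 3. *For arbitrary nonnegative real weights, any $m\ge2$ and $0<\varepsilon\le1$, a tree of cost at most $c(0,N+1)+\varepsilon W$ can be constructed in time $N\varepsilon^{-2}\log^{O(1)}(N/\varepsilon)$.*

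*Proof.* Assume $W>0$, and add $\varepsilon W/(6N^2)$ to every weight. This raises the cost of any tree by at most $\varepsilon W/2$, and less than doubles the total weight. Rescale so that the added amount is one. From now on all notation refers to the new weights, so $W=O(N^2/\varepsilon)$ and Lemma 2 applies. An error of $\varepsilon W/4$ suffices. Put
$$\lambda=\lceil\log t\rceil,\qquad\gamma=\frac{\varepsilon}{8D},\qquad\delta=\frac{\gamma}{(2D+1)\lambda}.$$

Lay out gap $0$, key $1$, gap $1,\dots$ as consecutive half-open intervals whose lengths are their weights. For $s$ an integral power of two, call $h$ an *$s$-index* if $h\in\{0,N+1\}$, or if one of gap $h-1$, key $h$ and gap $h$ contains a multiple of $s$. Let $s(i,j)$ be the largest such power not exceeding $\delta w(i,j)$. Call $(i,j)$ *regular* if both its ends are $s(i,j)$-indices.

We evaluate (2)–(4) on regular segments only, and allow only $s(i,j)$-indices $h$ in (4). The two parts of a split are again regular. A segment with $s(i,j)=s$ weighs less than $2s/\delta$, so it contains $O(1/\delta)$ $s$-indices. Thus each pair $i,s$ accounts for $O(1/\delta)$ regular segments, each with $O(1/\delta)$ splits. There are $O(\log W)$ values of $s$ and $O(\log m)$ values of $k$, which gives the time bound.

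We claim that, with the true costs in (4), some allowed split is within $(2D+1)s$ of the minimum, where $s=s(i,j)$. Suppose a minimizer $h$ is not allowed, and let $a<h<b$ be the nearest $s$-indices. The segment $(a,b)$ contains no multiple of $s$, so $w(a,b)<s<w(i,j)$. By symmetry we may therefore assume $a>i$. Truncation gives
$$c_u(i,a)+p_a\le c_u(i,h).$$
By Lemmas 1 and 2, some optimal placement for $c_v(h,j)$ gives gap $h$ a cell of depth at most $D+1$. Placing $(a,h+1)$ in that cell shows that
$$c_v(a,j)\le c_v(h,j)+(2D+1)s .$$
So $a$ is the required split.

Build a tree $T'$ from the top down, using such splits throughout. Its cost exceeds the optimum by at most $(2D+1)\delta$ times the total weight of all segments split. The splits forming one page have total weight at most $\lambda$ times the weight of that page's segment. The weights of the segments of all pages add up to $\operatorname{cost}(T')$. Hence $\operatorname{cost}(T')\le c(0,N+1)+\gamma\operatorname{cost}(T')$, and so
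$$\operatorname{cost}(T')\le(1+2\gamma)\,c(0,N+1)\le c(0,N+1)+\varepsilon W/4 .$$
The restricted recurrence finds a tree at least as good as $T'$. $\square$

## 6. Proof of near-monotonicity when $q$'s are present.

We now prove the first fact used in § 3. The proof exchanges the tails of two placements where they cross. Only one gap is affected by the exchange, which is why the error does not grow with the height.

THEOREM 4. *For arbitrary nonnegative real weights, $1\le k\le t$ and $i\le i'<j\le j'$,*
$$c_k(i,j)+c_k(i',j')\le c_k(i,j')+c_k(i',j)+\max_{i'\le h<j}q_h .$$

*Proof.* Let $x_i,\dots,x_{j'}$ and $y_{i'},\dots,y_j$ be optimal placements of $(i,j')$ and $(i',j)$ in $[0,k/t]$. Then $x_{i'}\ge y_{i'}$ and $x_j\le y_j$. Let $h$ be the largest index with $i'\le h<j$ and $x_h\ge y_h$. It follows that
$$y_h\le x_h<x_{h+1}\le y_{h+1}.$$
Consequently
$$x_i,\dots,x_h,y_{h+1},\dots,y_j\qquad\text{and}\qquad y_{i'},\dots,y_h,x_{h+1},\dots,x_{j'}$$
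are placements of $(i,j)$ and $(i',j')$ in $[0,k/t]$. Their costs consist of the same terms as before, except for the two terms for gap $h$. It remains to show that
$$\operatorname{dep}(x_h,y_{h+1})+\operatorname{dep}(y_h,x_{h+1})\le\operatorname{dep}(x_h,x_{h+1})+\operatorname{dep}(y_h,y_{h+1})+1.\tag{6}$$

Both new intervals contain $[x_h,x_{h+1}]$, so each term on the left is at most $\operatorname{dep}(x_h,x_{h+1})$. Let $C$ be a largest cell in $[y_h,y_{h+1}]$. If $x_h$ is at most the left endpoint of the last subcell of $C$, then $[x_h,y_{h+1}]$ contains that subcell. Otherwise $x_{h+1}$ lies beyond the first subcell of $C$, which is then contained in $[y_h,x_{h+1}]$. So one of the terms on the left is at most $\operatorname{dep}(y_h,y_{h+1})+1$. This proves (6). $\square$

The error term is attained for every $m\ge2$. Take two keys of weight zero and three gaps of weight $q$. Then $c(0,2)+c(1,3)=4q$, while $c(0,3)+c(1,2)=3q$.

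COROLLARY. *Let $G_{ij}(h)$ be the expression minimized in (4). If $i\le i'<h'<h<j\le j'$, then*
$$\bigl[G_{ij}(h')-G_{ij}(h)\bigr]+\bigl[G_{i'j'}(h)-G_{i'j'}(h')\bigr]\le2Q .$$

*Proof.* Apply Theorem 4 to $c_u$ with indices $i,i',h',h$, and to $c_v$ with indices $h',h,j,j'$. Add the two inequalities. $\square$

Thus if the optimal root moves left when the ends of the segment move right, each of the two roots is within $2Q$ of optimal for the other segment. When $Q=0$, both roots are optimal for both segments. Taking $v=1$ or $u=1$ then recovers the monotonicity of rightmost and leftmost roots in [1, Theorem 1].

## 7. Proof of the product theorem.

It remains to prove the second fact used in § 3.

THEOREM 5. *Let $A$ and $B$ be integer matrices of order $n$, where $B$ is $\Delta$-Monge for a given integer $\Delta\ge0$. Their min-plus product can be computed in time $O(M(n,10\Delta)\log n)$ if $n$ is a power of two, and hence in time $\tilde O((\Delta+1)n^\omega)$ for every $n$.*

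Infinite entries of $A$ may be replaced by a sufficiently large integer. Repeating the last row and column of $B$ preserves the $\Delta$-Monge property, so we assume that $n$ is a power of two.

For a rectangle $X=[h,h']\times[j,j']$, put
$$\mu(X)=B(h,j')+B(h',j)-B(h,j)-B(h',j').$$
By hypothesis $\mu(X)\ge-\Delta$. The function $\mu$ is additive when a rectangle is cut along a row or column shared by the two parts. If $X\subseteq Y$, then $Y$ can be cut into $X$ and at most four other rectangles, so
$$\mu(X)\le\mu(Y)+4\Delta.\tag{7}$$

DEFINITION 3. A dyadic square $S$ of entries of $B$ is *flat* if $\mu(S)\le5\Delta$. In particular, every square of side one is flat.

*Proof outline.* On a flat square, the product reduces to one with small entries (Lemma 5). For each row of $A$, all but a few of the other squares can be discarded (Lemma 6), and those that remain are subdivided.

LEMMA 5. *Let $S$ be a flat square of side $s$. Any $s$ row vectors of length $s$ can be multiplied by $B$ restricted to $S$ in time $O(M(s,10\Delta))$.*

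*Proof.* Let $(h_0,j_0)$ be the first row and column of $S$, and put $E(h,j)=9\Delta-\mu([h_0,h]\times[j_0,j])$. By (7), $0\le E(h,j)\le10\Delta$ on $S$. Moreover,
$$B(h,j)=B(h,j_0)+\bigl(B(h_0,j)-B(h_0,j_0)-9\Delta\bigr)+E(h,j).$$
Add the first term to the given vectors, and add the second to the output afterwards. Shift each vector so that its least entry is zero. An entry exceeding $10\Delta$ can then never give a minimum, and may be replaced by $\infty$. What remains is a product with entries in $\{0,\dots,10\Delta,\infty\}$. $\square$

For a row $a$ of $A$, write $Z(h,j)=a(h)+B(h,j)$. The corresponding row of the product consists of the column minima of $Z$. The value of $\mu$ is the same for $Z$ as for $B$.

LEMMA 6. *Let $S_r=H_r\times J_r$, for $r=1,2,3$, be squares of side $s$ with $H_1<H_2<H_3$ and $J_1>J_2>J_3$. If $S_2$ is not flat, then in time $O(s)$ we can name one of $S_1,S_3$ that contains no column minimum of $Z$.*

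*Proof.* Let $e$ be the first column of $J_2$. Let $h_1$ and $h_3$ minimize $Z(\cdot,e)$ on $H_1$ and $H_3$, respectively.

Suppose first that $Z(h_3,e)>Z(h_1,e)+\Delta$. For $(h,j)\in S_3$, the inequality $\mu([h_1,h]\times[j,e])\ge-\Delta$ gives
$$Z(h,j)-Z(h_1,j)\ge Z(h,e)-Z(h_1,e)-\Delta>0.$$
So $S_3$ contains no column minimum.

Suppose instead that $Z(h_3,e)\le Z(h_1,e)+\Delta$. For $(h,j)\in S_1$, the rectangle $[h,h_3]\times[e,j]$ contains $S_2$. By (7), its value of $\mu$ exceeds $\Delta$. Therefore
$$Z(h,j)-Z(h_3,j)>\Delta+Z(h,e)-Z(h_3,e)\ge0,$$
and $S_1$ contains no column minimum. $\square$

*Proof of Theorem 5.* For each row $a$, keep a list of squares of side $s$, beginning with the whole matrix. For $s=n,n/2,\dots,1$, do the following.

1. Remove every flat square from the list, and *assign* the row $a$ to it.
2. While an antidiagonal of the grid of side-$s$ squares contains three listed squares, discard one by Lemma 6.
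3. Replace each remaining square by its four quarters.

No column minimum is ever discarded, and the list is empty at the end. So every column minimum lies in a square to which $a$ was assigned.

There are fewer than $2n/s$ antidiagonals, so fewer than $4n/s$ squares survive step 2. Consequently, a list of squares of side $s$ never has more than $8n/s$ members. Each application of Lemma 6 removes a square. The three steps therefore cost $O(n)$ for each row and each $s$, or $O(n^2\log n)$ in all.

Now, for each flat square of side $s$, process the rows assigned to it in groups of at most $s$, using Lemma 5. There are at most $(n/s)^2$ squares and $8n^2/s$ assignments of this side, and hence at most $9(n/s)^2$ groups. Taking entrywise minima of the results gives the product. The total time is
$$O\Bigl(n^2\log n+\sum_s(n/s)^2M(s,10\Delta)\Bigr)=O(M(n,10\Delta)\log n).\qquad\square$$

## 8. Conclusion.

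Missing-key weights disturb the quadrangle inequality by at most the weight of a single gap. For integer weights, the construction of an optimal tree therefore reduces to min-plus products with entries at most $10Q$, whatever the key weights may be. For fixed $m$ and bounded integer weights, even the quadratic-size table of subtree costs can be avoided.

Our exact bounds depend on the size of the weights. For unrestricted weights we improve on general min-plus multiplication only approximately, by Theorem 3. We do not know whether $Q$ can be replaced by the average missing-key weight in Theorem 1, or whether the polynomial dependence on $m$ can be removed from parts (b) and (c) of Theorem 2.

## REFERENCES

[1] L. Gotlieb, *Optimal multi-way search trees*, SIAM J. Comput., 10 (1981), pp. 422–433.

[2] E. Dupont et al., *Improving the matrix multiplication exponent with modern optimization and AlphaEvolve*, arXiv:2608.16884, 2026.

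[3] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[4] D. E. Knuth, *Optimum binary search trees*, Acta Informat., 1 (1971), pp. 14–25.

[5] F. F. Yao, *Efficient dynamic programming using quadrangle inequalities*, Proc. STOC, 1980.

[6] A. Itai, *Optimal alphabetic trees*, SIAM J. Comput., 5 (1976), pp. 9–18.

[7] V. K. Vaishnavi, H. P. Kriegel and D. Wood, *Optimum multiway search trees*, Acta Informat., 14 (1980), pp. 119–133.

[8] R. Bruno, R. De Prisco and U. Vaccaro, *Old and new results on alphabetic codes*, arXiv:2504.05959, 2025.

[9] L. G. Valiant, *General context-free recognition in less than cubic time*, J. Comput. System Sci., 10 (1975), pp. 308–315.

[10] K. Bringmann, F. Grandoni, B. Saha and V. Vassilevska Williams, *Truly subcubic algorithms for language edit distance and RNA folding via fast bounded-difference min-plus product*, SIAM J. Comput., 48 (2019).

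[11] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.

[12] B. Saha and C. Ye, *Simple, faster (min, +) matrix multiplication and APSP*, arXiv:2610.20297, 2026.

[13] S. Chi, R. Duan, T. Xie and T. Zhang, *Faster min-plus product for monotone instances*, Proc. STOC, 2022.

[14] K. Bringmann and A. Cassis, *Faster 0-1-knapsack via near-convex min-plus-convolution*, Proc. ESA, 2023.

[15] V. Vassilevska Williams and Y. Xu, *Truly subcubic min-plus product for less structured matrices, with applications*, Proc. SODA, 2020.

[16] Y. Chen, *Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities*, arXiv:2611.34733, 2026.

[17] L. L. Larmore, *A subquadratic algorithm for constructing approximately optimal binary search trees*, J. Algorithms, 8 (1987), pp. 579–591.

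[18] M. Karpinski, L. L. Larmore and W. Rytter, *Sequential and parallel subquadratic work algorithms for constructing approximately optimal binary search trees*, Proc. SODA, 1996.

[19] P. Becker, *Construction of nearly optimal multiway trees*, Proc. COCOON, Lecture Notes in Computer Science 1276, 1997.

[20] P. Bose and K. Douïeb, *Efficient construction of near-optimal binary and multiway search trees*, Proc. WADS, 2009.

[21] E. N. Gilbert and E. F. Moore, *Variable-length binary encodings*, Bell System Tech. J., 38 (1959).

[22] N. Alon, Z. Galil and O. Margalit, *On the exponent of the all pairs shortest path problem*, J. Comput. System Sci., 54 (1997), pp. 255–262.

[23] A. Okhotin, *Parsing by matrix multiplication generalized to Boolean grammars*, Theoret. Comput. Sci., 516 (2014), pp. 101–120.

[24] A. Dürr, *Improved bounds for rectangular monotone min-plus product and applications*, arXiv:2208.02862, 2022.

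[25] G. L. Nemhauser and Z. Ullmann, *Discrete dynamic programming and capital allocation*, Management Sci., 15 (1969), pp. 494–505.
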